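# On the Optimal Global Stabilization of Newton's Method as a Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method is often made globally convergent by switching between its iterates and those of a second algorithm. We determine how fast such a combination can be. Consider smooth functions whose Hessians lie between $I$ and $\kappa I$ and differ from one another by at most $h$ in norm, with no bound on third derivatives. Consider deterministic methods which see only function values, gradients and exact Newton iterates. For $\kappa\ge h\ge10^6$ and unrestricted dimension, the number of calls needed to reduce the optimality gap by a factor $\varepsilon\le1/2$ is, within absolute constants,

$$\min\{\kappa^{1/2},\ (h^3\kappa)^{1/4},\ h^2\}\,\log(1/\varepsilon).$$

The middle term is attained by a new stabilization whose iterates are eventually pure Newton iterates. At $\kappa=h^4$ it needs $O(h^{7/4})$ calls to halve the gap, whereas order $h^2$ calls are necessary if either the gradients or the Newton iterates are withheld.

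## 1. Introduction.

Polak [12] gives general models for making a locally convergent algorithm converge globally. In his Models 2 and 3 the local algorithm is a fixed iteration map, and a test decides whether to follow it or to use a globally convergent map. The theorems show that the local map eventually takes over, but give no global rate. One is thus led to ask how much could be gained from better tests, a better global map, or unlimited memory, as long as the local algorithm is not opened up.

We shall answer this for deterministic methods in the first application of [12], Newton's method for minimization, on uniformly convex functions. With $h$ and $\kappa$ as in the abstract, two bounds on the cost of halving the gap are available. Accelerated gradient descent costs $O(\kappa^{1/2})$ [10], and damped Newton costs $O(h^2)$, by the theorem of Karimireddy, Stich and Jaggi [6].

The best earlier lower bound we know for all deterministic methods is of order $h^{1/2}$. It follows from Arjevani and Shamir [2]; see [5] for related bounds with inexact Hessians and [3] for Lipschitz Hessians. Those papers give the method the whole Hessian, and with that information $h^{1/2}$ cannot be raised. Slow examples for particular families of methods appear in [4] and, for conjugate gradients with a varying preconditioner, in [7].

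We show that the first upper bound is optimal when $\kappa\le h^3$, and the second when $\kappa\ge h^5$. In between, both can be beaten by a polynomial factor, and we find the optimal order there too.

The adaptive embedding and the use of chain quadratics come from [9], [10]. The device of altering the Hessian near the points called is taken from [2]. Our algorithm couples a descent sequence to a dual averaging sequence, in the manner of [1], [11]. The new ingredients are a chain on which gradients and Newton iterates are slow at the same time, and a way of spreading the cost of one preconditioned dual step over many Newton steps.

## 2. An Abstract Scheme for Lower Bounds.

We write $|\cdot|$ for Euclidean and Hilbert space norms. For $1\le h\le\kappa$, let $\mathcal F_n(h,\kappa)$ be the set of three times continuously differentiable $f:\mathbb R^n\to\mathbb R$ whose Hessian satisfies

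$$I\preceq H(x)\preceq\kappa I,\qquad \|H(x)-H(x')\|\le h\qquad\forall\,x,x'. \tag{2.1}$$

Let $x^*$ be the minimizer and $f^*=f(x^*)$. The Newton map is

$$A_1(x)=x-H(x)^{-1}\nabla f(x).$$

It satisfies $|A_1(x)-x^*|\le h|x-x^*|$. No stabilization would therefore be needed for $h<1$.

**Problem 1:** Given $f\in\mathcal F_n(h,\kappa)$ and $\varepsilon\in(0,1/2]$, find $\hat x$ such that $f(\hat x)-f^*\le\varepsilon\,(f(0)-f^*)$.

A *call* at $x$ returns $f(x)$, $\nabla f(x)$ and $A_1(x)$. A *method* is any deterministic rule which chooses each call, and the output, from $n,h,\kappa,\varepsilon$ and the earlier replies. The algorithm (3.2)–(3.5) of [12] is such a method, once its bound on $H^{-1}$ is large enough to be inactive.

Let $N(h,\kappa,\varepsilon)$ be the least $N$ such that, for every $n$, some method solves Problem 1 for all $f\in\mathcal F_n(h,\kappa)$ in $N$ calls. Define

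$$\Gamma(h,\kappa)=\min\{\kappa^{1/2},(h^3\kappa)^{1/4},h^2\}=
\begin{cases}\kappa^{1/2},&\kappa\le h^3,\\ (h^3\kappa)^{1/4},&h^3\le\kappa\le h^5,\\ h^2,&h^5\le\kappa.\end{cases}$$

**Theorem 1:** There are absolute constants $C_1,C_2>0$ such that, for $\kappa\ge h\ge10^6$ and $\varepsilon\in(0,1/2]$,

$$C_1\,\Gamma(h,\kappa)\log(1/\varepsilon)\le N(h,\kappa,\varepsilon)\le C_2\,\Gamma(h,\kappa)\log(1/\varepsilon).$$

The upper bound holds for all $\kappa\ge h\ge1$. It is attained by a descent algorithm which, when run indefinitely, satisfies $x_{i+1}=A_1(x_i)$ for all large $i$.

The lower bound is proved in this section and the next, and the upper bound in Section 4.

Let $X$ be a real Hilbert space with subspaces $S_0\subset S_1\subset\cdots$, where $\dim S_0=\infty$. Let $q$ be a continuous quadratic function on $X$ with Hessian $B$ and minimum $q^*<q(0)$. We consider three hypotheses.

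- **(H1)** There are a self-adjoint $B_0$ and an $\omega>0$ such that $2I\preceq B_0\preceq B\preceq B_0+\omega I$.
- **(H2)** For all $k$ and $x\in S_k$, $\nabla q(x)\in S_{k+1}$.
- **(H3)** For all $k$ and $x\in S_k$, there are a $y\in S_{k+1}$ and a self-adjoint $K$ such that $B_0\preceq K\preceq B_0+\omega I$ and $K(x-y)=\nabla q(x)$.

The following model answers a method's calls while building a linear isometry $\iota:V\to X$ on a growing subspace $V\subset\mathbb R^n$.

**Reply Model**

**Data:** A method which makes $N$ calls in $\mathbb R^n$, with $n\ge3N+2$.

**Step 0:** Set $k=0$, $V=\{0\}$.

**Step 1:** Let $x_k$ be the next point named by the method (its output, if $k=N$). If $x_k\notin V$, adjoin it to $V$, and map the new orthonormal basis vector to a unit vector of $S_0$ orthogonal to the old range of $\iota$. If $k=N$, go to step 4.

**Step 2:** If $x_k$ has been called before, repeat the earlier reply. Else, take $y_k,K_k$ from (H3) for the point $\iota x_k$. Enlarge $V$ by at most two dimensions so as to adjoin $\nabla q(\iota x_k)$ and $y_k$ to the range of $\iota$. Reply with $q(\iota x_k)$, $\iota^{-1}\nabla q(\iota x_k)$ and $\iota^{-1}y_k$.

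**Step 3:** Set $k=k+1$ and go to step 1.

**Step 4:** Adjoin the minimizer of $q$ to the range of $\iota$. Extend $\iota$ to an isometry on $\mathbb R^n$, and stop. ¤

**Theorem 2:** (i) Suppose that (H1)–(H3) hold, $h\ge\omega+2$ and $\kappa\ge\|B\|+\omega+1$. For every method which makes $N$ calls in dimension $n\ge3N+2$, there is a $C^\infty$ function $f\in\mathcal F_n(h,\kappa)$ on which its output satisfies

$$\frac{f(\hat x)-f^*}{f(0)-f^*}\ge\frac{\inf_{S_N}q-q^*}{q(0)-q^*}. \tag{2.2}$$

(ii) For methods which ignore the gradients, (H2) may be omitted. For methods which ignore the Newton iterates, (H3) and the condition on $h$ may be omitted.

**Proof:** (i) By induction, $\iota V\subset S_k$ and $\dim V\le3k+1$ at the end of step 1. Hence the model is well defined and $\iota\hat x\in S_N$.

Let $\tilde q=q\circ\iota$, and for an operator $Y$ on $X$ write $\tilde Y=\iota^*Y\iota$. The function $\tilde q$ has minimum $q^*$, and its values and gradients agree with the replies. Furthermore,

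$$\tilde K_k(x_k-\iota^{-1}y_k)=\iota^*\nabla q(\iota x_k)=\nabla\tilde q(x_k). \tag{2.3}$$

It remains to give the function the Hessian $\tilde K_k$ at $x_k$. Let $\Omega$ consist of the points called, the output, the origin and the minimizer of $\tilde q$. Let $\rho>0$ be less than half the least distance between distinct points of $\Omega$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and set

$$\chi(s)=\chi_0\big(\nu\log(|s|/\rho)\big),\qquad\chi(0)=1.$$

Then $\chi$ is smooth, equals $1$ near $0$, and vanishes for $|s|\ge\rho$. Both $|s||\nabla\chi(s)|$ and $|s|^2\|\nabla^2\chi(s)\|$ are $O(\nu)$ as $\nu\downarrow0$, uniformly in $s$. Summing over the distinct points called, define

$$f(x)=\tilde q(x)+\tfrac12\sum_k\chi(x-x_k)\,\big\langle(\tilde K_k-\tilde B)(x-x_k),\,x-x_k\big\rangle .$$

The summands have disjoint supports. On the $k$th support, the Hessian of $f$ is $(1-\chi)\tilde B+\chi\tilde K_k$ plus a remainder of norm $O(\nu\omega)$. For small $\nu$, therefore,

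$$\tilde B_0-I\preceq H(x)\preceq\tilde B_0+(\omega+1)I\qquad\forall\,x,$$

which gives (2.1).

On $\Omega$, the values and gradients of $f$ are those of $\tilde q$. In particular $f^*=q^*$. Since $H(x_k)=\tilde K_k$, (2.3) gives $A_1(x_k)=\iota^{-1}y_k$. Thus all the replies are correct for $f$, and (2.2) follows.

(ii) Leave the unused vector out of step 2. If the gradient is left out, (2.3) remains valid. If the Newton iterate is left out, take $f=\tilde q$. ¤

## 3. Application to a Chain Quadratic.

Fix $r\ge2$ and $T\in[r^{3/2},r^2]$. Set

$$w=T^2/r^2,\qquad\alpha=1-1/T,\qquad\theta=1-1/w,\qquad\Lambda=8w/r.$$

Then $r\le w\le T\le r^2$ and $\Lambda\ge8$.

Let $\ell=\ell^2(\mathbb Z)$, with unit vectors $e_j$, and let $E_k$ consist of the sequences which vanish at all indices $j>k$. Let $U$ be the shift $(Us)_j=s_{j+1}$, and define

$$D=I-\alpha U,\qquad W=(I+rD)^{-1},\qquad P=w^{-1}(I-\theta U)^{-1}.$$

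Expansion in powers of $U$ shows that $W$, $P$ and $(TD)^{-1}$ have norm at most $1$ and map each $E_k$ into itself. It also gives $|We_j|^2=((1+r)^2-r^2\alpha^2)^{-1}\le1/r$.

We take $X=\ell\times\ell\times\ell$ and $S_k=E_k\times E_k\times E_k$. To $x=(t,u,v)\in X$ we attach the sequences

$$a=u+\sqrt r\,t,\qquad b=\sqrt r\,t-rDu,\qquad c=u-TDv,$$

written $a(x)$, and so on, when necessary. These relations are inverted by

$$u=W(a-b),\qquad t=(a-u)/\sqrt r,\qquad v=(TD)^{-1}(u-c). \tag{3.1}$$

Hence $x\mapsto(a,b,c)$ is a bijection of $X$, and of each $S_k$. Define

$$q(x)=\tfrac12|a|^2+\tfrac12|b|^2+\Lambda|c|^2-ru_1-Tv_1. \tag{3.2}$$

**Theorem 3:** The function $160q$ satisfies (H1)–(H3) with $\omega=77440\,r$, and its Hessian has norm at most $13280\,T^4/r^3$. The right side of (2.2) equals $\alpha^{2N}$.

**Proof:** We work with $q$ and rescale at the end. For a self-adjoint $Y$ we write $Y[x]=\langle Yx,x\rangle$.

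*(a) The gap and the gradients.* Let $\beta_j=\alpha^{j-1}$ for $j\ge1$, and $\beta_j=0$ otherwise. Since $D^*\beta=e_1$ and

$$a-b-c=D(ru+Tv), \tag{3.3}$$

we have $ru_1+Tv_1=\langle\beta,a-b-c\rangle$. Consequently,

$$q(x)-q^*=\tfrac12|a-\beta|^2+\tfrac12|b+\beta|^2+\Lambda\,|c+\beta/(2\Lambda)|^2. \tag{3.4}$$

Minimization over $S_N$ removes exactly the terms with index at most $N$. This leaves the fraction $\alpha^{2N}$ of the gap at $0$.

The maps $x\mapsto a,b,c$ send $S_k$ into $E_k$, and their adjoints send $E_k$ into $S_{k+1}$. By (3.2), this proves (H2). Since $\|D\|\le2$ and $T^4\ge r^6$,

$$\|B\|\le2r+(r+4r^2)+2\Lambda(1+4T^2)\le83\,T^4/r^3.$$

*(b) The operator $B_0$.* Let $M=W^*W+I/r$, so that

$$M[s]\le2|s|^2,\qquad M[e_j]\le2/r. \tag{3.5}$$

Define a self-adjoint $R\succeq0$ by

$$R[x]=|a|^2-\tfrac18M[a]+\Lambda|Pc|^2,$$

and set $B_0=B-R$. From (3.1),

$$|x|^2\le2|a|^2/r+5|u|^2+2|c|^2\le10\,(M[a]+|b|^2+|c|^2).$$

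Hence $B_0[x]\ge\frac18M[a]+|b|^2+\Lambda|c|^2\ge|x|^2/80$.

Next, $PD=w^{-1}I-(\alpha-\theta)PU$ has norm at most $2/w$. Therefore $|Pc|^2\le5(T/w)^2|x|^2$, and

$$|a|^2\le2r|x|^2,\qquad\Lambda|Pc|^2\le40r|x|^2. \tag{3.6}$$

Thus $B_0\preceq B\preceq B_0+42rI$.

*(c) The Newton iterate.* Fix $k\ge0$. A single $y$ will serve for all points of $S_k$. Put $\delta=\alpha^k$ and $e=e_{k+1}$. Split $\beta=\beta'+\beta''$ into its parts at indices $\le k$ and $>k$. Let $\tau\in E_k$ have entries $\tau_j=\theta^{k+1-j}$ for $j\le k$. Define $y\in S_{k+1}$ by

$$a(y)=\beta'+r\delta e,\qquad b(y)=-\beta',\qquad c(y)=(\delta\tau-\beta')/(2\Lambda).$$

Thus $y$ overshoots the next entry of $a$ by the factor $r$. The term in $\tau$ keeps the gradient at $y$ small.

By (3.4), for every $x\in X$,

$$\langle\nabla q(y),x\rangle=r\delta\,a_{k+1}-\pi(x),\qquad\pi(x)\triangleq\langle\beta'',a-b-c\rangle-\delta\langle\tau,c\rangle. \tag{3.7}$$

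We have $D^*\beta''=\delta e$ and $e+D^*\tau=(1-\alpha\theta)(e+\tau)$. With (3.3), these give

$$\pi(x)=\delta\langle re-\tau,u\rangle+\delta T(1-\alpha\theta)\langle e+\tau,v\rangle .$$

Since $|e+\tau|^2=(1-\theta^2)^{-1}\le w$ and $1-\alpha\theta\le2/w$,

$$\|\pi\|^2\le\delta^2(r^2+w+4T^2/w)\le6r^2\delta^2. \tag{3.8}$$

*(d) The operator $K$.* Let $\bar x\in S_k$, and set

$$d=\bar x-y,\qquad p=\nabla q(\bar x)-B_0d=Rd+\nabla q(y).$$

Then $a(d)=a'-r\delta e$ with $a'\in E_k$, while $b(d)$ and $c'\triangleq c(d)$ lie in $E_k$. By (3.7), for every $x\in X$,

$$\langle p,x\rangle=\langle a',a\rangle-\tfrac18\langle Ma(d),a\rangle+\Lambda\langle Pc',Pc\rangle-\pi(x). \tag{3.9}$$

Here the two terms in $r\delta\,a_{k+1}$ have cancelled.

Let $\Sigma^2=|a'|^2+r\delta^2+\Lambda|Pc'|^2>0$. By (3.5),

$$M[a(d)]\le4|a'|^2+4r\delta^2\le4\Sigma^2. \tag{3.10}$$

Bounding the four terms of (3.9) by means of (3.5), (3.6), (3.8) and (3.10), we get

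$$|p|\le\big(\sqrt2+\tfrac12+\sqrt{40}+\sqrt6\,\big)\sqrt r\,\Sigma\le11\sqrt r\,\Sigma. \tag{3.11}$$

Because $c'\in E_k$, we have $\langle\tau,U^ic'\rangle=\theta^i\langle\tau,c'\rangle$ for $i\ge0$. Summing the series for $P$ gives $\langle\tau,c'\rangle=(1+\theta)\langle\tau,Pc'\rangle$. Hence

$$\delta|\langle\tau,c'\rangle|\le2\delta\sqrt w\,|Pc'|\le\tfrac14r\delta^2+\tfrac12\Lambda|Pc'|^2 .$$

Now set $x=d$ in (3.9). Since $\pi(d)=-r\delta^2-\delta\langle\tau,c'\rangle$, the last inequality and (3.10) yield

$$\langle p,d\rangle=\Sigma^2-\tfrac18M[a(d)]+\delta\langle\tau,c'\rangle\ge\tfrac14\Sigma^2. \tag{3.12}$$

Define $K$ by the symmetric rank-one formula

$$Kx=B_0x+\frac{\langle p,x\rangle}{\langle p,d\rangle}\,p.$$

Then $Kd=\nabla q(\bar x)$, and (3.11), (3.12) give $B_0\preceq K\preceq B_0+484rI$. Multiplying $q$, $B_0$ and $K$ by $160$ completes the proof. ¤

**Proof of the lower bound in Theorem 1:** Let $h'=10^{-5}h$ and $\kappa'=10^{-5}\kappa$. Choose

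$$r=\min\{h',\kappa'^{1/3}\},\qquad T=\min\{(r^3\kappa')^{1/4},r^2\}.$$

Then $r\ge2$, $T\in[r^{3/2},r^2]$, and $T=\Gamma(h',\kappa')\ge10^{-10}\Gamma(h,\kappa)$. Also $h\ge10^5r$ and $\kappa\ge10^5T^4/r^3$, so Theorem 2 applies to $160q$.

A method which solves Problem 1 in $N$ calls, in dimension $3N+2$, must therefore have $\varepsilon\ge(1-1/T)^{2N}\ge\exp(-4N/T)$. Hence $N\ge\frac14T\log(1/\varepsilon)$. ¤

The same example shows that the middle regime requires both kinds of information.

**Corollary:** Let $h\ge10^6$ and $\kappa=h^4$, so that $\Gamma(h,\kappa)=h^{7/4}$. In unrestricted dimension, methods which ignore the Newton iterates need $\Omega(h^2\log(1/\varepsilon))$ calls for Problem 1. So do methods which ignore the gradients.

**Proof:** For the first claim, apply Theorem 2(ii) with $r=(10^{-5}\kappa)^{1/3}$ and $T=r^{3/2}$.

For the second, take $r=10^{-5}h$ and $T=r^2$. Restrict $q$, the subspaces $S_k$ and all the quadratic forms to $\{x\mid b=c=0\}$. There $q=\frac12|a|^2-\langle\beta,a\rangle$, so $\|B\|\le2r$ and the gap ratio is still $\alpha^{2N}$. Define $y$ in this subspace by $a(y)=\beta'+r\delta e$. Then (3.7) and (3.8) remain valid on the subspace, and part (d) holds with $c'=0$. Thus $160q$ satisfies (H1) and (H3), and Theorem 2(ii) applies. ¤

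## 4. An Optimal Stabilization.

We shall need the following consequence of Theorem 2.2.3 in [10].

**Theorem 4:** Suppose that $\mu I\preceq\nabla^2\varphi\preceq Q\mu I$, with $\mu>0$ and $Q$ known. Then $k$ iterations of Nesterov's method, each using one gradient, multiply $\varphi-\min\varphi$ by at most $2\exp(-k/\sqrt Q)$. ¤

Let $\psi(x)=f(x)+h|x|^2$ and $\lambda(x)^2=\langle\nabla f(x),x-A_1(x)\rangle$. As in [12], the full Newton step is accepted on a set

$$F_1=\{x\mid f(A_1(x))-f(x)\le-\lambda(x)^2/4\}.$$

The global map depends on an auxiliary point $z$. We let $A_2(x,z)$ be whichever of

$$x+\frac1{3h}\,(A_1(x)-x),\qquad x+\sigma(z-x)$$

has the smaller value of $f$, the first in case of a tie.

**Algorithm**

**Data:** $x_0=0$, $\ J=\lceil\sqrt{\kappa/h}\,\rceil$, $\ m=\lceil72h/\sqrt J\,\rceil$, $\ \sigma=1/(10m\sqrt{hJ})$.

**Step 0:** Set $i=0$.

**Step 1:** Set $j=1$, $z_1=x_i$, $s_1=\nabla\psi(x_i)$.

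**Step 2:** Make the following move $J$ times. If $x_i\in F_1$, set $x_{i+1}=A_1(x_i)$; else set $x_{i+1}=A_2(x_i,z_j)$. Then set $i=i+1$.

**Step 3:** Among these $J$ moves, find one which decreased $f$ least, and let $y_j$ be its starting point. Set $s_{j+1}=s_j-\sqrt J\,\nabla f(y_j)$.

**Step 4:** Obtain $z_{j+1}$ by $5J$ iterations of Nesterov's method on $\psi-\langle s_{j+1},\cdot\rangle$, started at $z_j$.

**Step 5:** If $j<m$, set $j=j+1$ and go to step 2; else go to step 1. ¤

**Comment:** Step 4 uses gradients to imitate a solve with a shifted Hessian, which a call does not supply. Step 2, at comparable cost, finds a gradient so small that this one solve can take a long step.

We call the work between two visits to step 1 a *cycle*.

**Theorem 5:** Let $f\in\mathcal F_n(h,\kappa)$. (i) Every move multiplies $f-f^*$ by at most $1-1/(9h^2)$, and $x_{i+1}=A_1(x_i)$ for all large $i$. (ii) If $J\ge6400h$, every cycle at least halves $f-f^*$. Apart from the call at $x_0$, a cycle uses at most $8mJ$ calls.

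**Proof:** Let $G=H(0)+hI$. This matrix is used only in the analysis. For vectors, write $\|x\|^2=\langle Gx,x\rangle$ and $\|g\|_*^2=\langle G^{-1}g,g\rangle$. By (2.1), for all $x$,

$$H(x)\preceq G\preceq3hH(x),\qquad G\preceq\nabla^2\psi(x)\preceq3G. \tag{4.1}$$

It follows that

$$\frac1{6h}\|x-x^*\|^2\le f(x)-f^*\le\frac{3h}2\|\nabla f(x)\|_*^2. \tag{4.2}$$

Consider a move from $x$, with auxiliary point $z$, which decreases $f$ by $d$. Let $g=\nabla f(x)$. We claim that

$$\|g\|_*^2\le6hd,\qquad\langle g,x-z\rangle\le d/\sigma+\sigma\|x-z\|^2. \tag{4.3}$$

By (4.1), $\|g\|_*\le\lambda(x)$. If $x\in F_1$, then $d\ge\lambda(x)^2/4$. This gives the first inequality, and the second follows from

$$\lambda(x)\|x-z\|\le\lambda(x)^2/(4\sigma)+\sigma\|x-z\|^2.$$

If $x\notin F_1$, Taylor's formula and (4.1), applied to the two candidates for $A_2(x,z)$, give

$$d\ge\frac{\lambda(x)^2}{6h},\qquad d\ge\sigma\langle g,x-z\rangle-\frac{\sigma^2}2\|x-z\|^2.$$

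So (4.3) holds in both cases.

(i) By (4.2) and (4.3), $f(x)-f^*\le9h^2d$. This is the stated rate, and it shows that $x_i\to x^*$. Since $H$ is continuous,

$$f(A_1(x))-f(x)=-\tfrac12\lambda(x)^2+o(\lambda(x)^2)\quad\text{as }x\to x^*.$$

Hence $F_1$ contains a neighborhood of $x^*$.

(ii) A move takes at most three new calls and step 4 takes $5J$, which gives the count.

Let $\Delta$ and $\Delta'$ be the gaps at the start and the end of a cycle. Let $g_j=\nabla f(y_j)$, let $d_j$ be the decrease in the move from $y_j$, and let $l_j=\sqrt J\,\|g_j\|_*$. All sums below run over $j=1,\dots,m$. By the choice of $y_j$ and (4.3),

$$\sum d_j\le\Delta/J,\qquad\sum l_j^2\le6h\Delta. \tag{4.4}$$

*(a) The errors in step 4.* Let $\bar z_j$ minimize $\psi-\langle s_j,\cdot\rangle$, and let $\eta_j=\|z_j-\bar z_j\|$. Then $\eta_1=0$, and (4.1) gives $\|\bar z_{j+1}-\bar z_j\|\le l_j$.

Since $2hI\preceq\nabla^2\psi\preceq3\kappa I$, Theorem 4 applies with $Q\le2J^2$. Step 4 thus multiplies the gap of its subproblem by at most $2\exp(-5/\sqrt2)<1/12$. By (4.1), it at least halves the distance to $\bar z_{j+1}$ in the norm $\|\cdot\|$. Hence $\eta_{j+1}\le(\eta_j+l_j)/2$, and so $\eta_{j+1}^2\le(\eta_j^2+l_j^2)/2$. Summation gives

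$$\sum\eta_j^2\le\sum l_j^2\le6h\Delta. \tag{4.5}$$

*(b) The auxiliary points.* Define

$$\Phi(s)=\max_z\{\langle s,z-x^*\rangle-\psi(z)+\psi(x^*)\}\ge0 .$$

Then $\nabla\Phi(s_j)=\bar z_j-x^*$ and $\nabla^2\Phi\preceq G^{-1}$. Therefore

$$\Phi(s_{j+1})\le\Phi(s_j)-\sqrt J\,\langle g_j,\bar z_j-x^*\rangle+l_j^2/2 .$$

By (4.1) and (4.2), $\Phi(s_1)\le\frac32\|z_1-x^*\|^2\le9h\Delta$. Summing, and using (4.5), we obtain

$$\sqrt J\sum\langle g_j,z_j-x^*\rangle\le9h\Delta+\tfrac12\sum l_j^2+\sum l_j\eta_j\le18h\Delta. \tag{4.6}$$

*(c) The selected iterates.* Both $y_j$ and $z_1$ have gap at most $\Delta$. By (4.2), (4.4) and (4.5),

$$\|y_j-z_j\|\le\|y_j-x^*\|+\|x^*-z_1\|+\|\bar z_1-\bar z_j\|+\eta_j\le(3+\sqrt m)\sqrt{6h\Delta}.$$

Thus $\|y_j-z_j\|^2\le96mh\Delta$. Now (4.3) and (4.4) give

$$\sum\langle g_j,y_j-z_j\rangle\le\frac{\Delta}{J\sigma}+96\sigma m^2h\Delta\le20m\Delta\sqrt{h/J}. \tag{4.7}$$

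By descent and convexity, $\Delta'\le f(y_j)-f^*\le\langle g_j,y_j-x^*\rangle$ for each $j$. Averaging, and using (4.6) and (4.7), we conclude that

$$\Delta'\le\left(\frac{18h}{m\sqrt J}+20\sqrt{\frac hJ}\right)\Delta\le\frac\Delta2 .\qquad ¤$$

**Proof of the upper bound in Theorem 1:** It suffices to halve the gap in $O(\Gamma(h,\kappa))$ calls.

(a) Suppose $\kappa\ge h^5$. Make only the moves of step 2, with $A_2$ restricted to its first candidate. The proof of Theorem 5(i) is unchanged, and $O(h^2)$ calls suffice.

(b) Suppose $6400^2h^3\le\kappa<h^5$. Then $6400h\le J\le2h^2$. By Theorem 5, the number of calls is at most

$$8mJ\le8(72h\sqrt J+J)=O(h\sqrt J)=O((h^3\kappa)^{1/4}).$$

(c) Suppose $\kappa<6400^2h^3$. Then $\sqrt\kappa\le6400\,\Gamma(h,\kappa)$. Accept $A_1(x)$ whenever

$$|\nabla f(A_1(x))|^2\le|\nabla f(x)|^2/(2\kappa).$$

Otherwise, obtain the next iterate by $\lceil2\sqrt\kappa\,\rceil$ iterations of Nesterov's method from $x$. The first alternative halves the gap because $|\nabla f|^2/(2\kappa)\le f-f^*\le|\nabla f|^2/2$. The second does so by Theorem 4. Near $x^*$ the test is always passed, since $|\nabla f(A_1(x))|=o(|\nabla f(x)|)$. ¤

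**Note:** Access to the Hessian itself lowers the cost. The point $y=x-(H(x)+2hI)^{-1}\nabla f(x)$ satisfies $|\nabla f(y)+2h(y-x)|\le h|y-x|$. This is the relative error condition of Monteiro and Svaiter [8], with tolerance $1/2$ and step $1/(2h)$. Their scheme gives a gap of $O(h|x_0-x^*|^2/k^2)$ after $k$ steps, and so halves the gap in $O(h^{1/2})$ steps.

## Conclusion

We have found, within constant factors, the best dimension-free rate for a deterministic stabilization of the Newton map on the class (2.1), for large $h$. Outside the range $h^3<\kappa<h^5$, switching between two known algorithms, as in [12], is already optimal. Inside it, a closer coupling gains a factor of order up to $h^{1/4}$, and no method gains more. When $\kappa\ge h^5$, the restriction to the Newton map raises the cost of halving the gap from $O(h^{1/2})$ to order $h^2$.

The hard functions depend on the method, and their Hessians change rapidly near the points called. We claim no lower bound for randomized methods, for fixed dimension, or for a class with a prescribed bound on third derivatives.
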